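\documentclass[conference,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb}

\def\P{\mathbb{P}}
\def\E{\mathbb{E}}
\def\Fb{\overline{F}}
\def\dd{\,\mathrm{d}}
\def\negl{\mathrm{negl}}
\def\Xh{\widehat{X}}

\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{condition}{Condition}

\begin{document}

\title{The Reneging Probability of Batches with a Firm Deadline in a Light-Tailed Processor-Sharing Queue}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A virtualized network function with a real-time constraint is modeled as a batch of jobs which is served by Processor-Sharing (PS) and discarded if it is not complete after a fixed time $D$. We study the stationary reneging probability for large $D$ in the $M^{[X]}/G/1$-PS queue, when batch and job sizes have exponential moments. Under a mild regularity condition on job sizes, we express it by an explicit integral, with error bounds, at all loads close to 1. At load 1, FIFO loses a fraction of order $1/D$ of the batches. We show that PS loses a fraction of order $(\log D)/D$ for exponential and Weibull-like job size tails, and of order $D^{-(\alpha+1)/(\alpha+2)}$ for tails which vanish like a power $\alpha$ at a finite endpoint. For these two classes, the constants are explicit and overload is also covered uniformly. For constant job sizes, the order at load 1 is $D^{-1/2}$ up to logarithms. Finally, for a class of models which contains phase-type jobs in geometric batches, we find a sharp threshold on the load. Below it, the sojourn time tail of the queue without deadlines is asymptotic to the reneging probability. Above it, this tail is too large by an unbounded factor.
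\end{abstract}

\section{Introduction}

When network functions run as software on a shared computing platform, each call to a Virtualized Network Function (VNF) creates several tasks which the operating system executes concurrently. In a virtualized radio access network, these tasks have a firm deadline. A frame which is not decoded in time is dropped, and the processing already spent on it is wasted. The quantity needed to dimension such a system is the fraction of calls which are dropped.

Guillemin, Quintuna Rodriguez and Simonian \cite{GQS} represent a VNF by a batch in a Processor-Sharing (PS) queue without deadlines. For exponential jobs in geometric batches, they show that the batch sojourn time $\Omega$ has the same decay rate as the residual busy period, and they propose this rate as an indicator of reneging. The exact tail of $\Omega$ in that model was later obtained in \cite{GSNQ}. The reneging probability $R_D$ for a deadline $D$ is, however, a different quantity from $\P(\Omega>D)$. A batch which reneges relieves all the others, and the queue with deadlines remains stable at loads where $\Omega$ is not even defined.

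The difficulty is that, even for exponential jobs, the state must record the age of every job. The problem goes back to Barrer \cite{Barrer}, who treated fixed deadlines for the closely related random order of service by a birth-and-death description. PS with exponential service and patience times is analyzed in \cite{CPRW}. For general distributions, Gromoll, Robert and Zwart \cite{GRZ} derived the fluid limit of the overloaded queue, and Loeser \cite{Loeser} has recently obtained fluid and diffusion approximations for a multiclass version with reneging. Gromoll and Kruk \cite{GK}, building on \cite{Gromoll}, treated heavy traffic when late jobs stay in the queue. These works on general distributions give limits of rescaled processes. To our knowledge, the rate at which the stationary reneging probability vanishes near load 1 was not known, even for the $M/M/1$-PS queue with a fixed deadline. More is available for other disciplines; see \cite{Daley,RW,HG} for FIFO and \cite{KLRS} for Earliest Deadline First.

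In this paper, we evaluate $R_D$ in the $M^{[X]}/G/1$-PS queue with load $\rho$, assuming that batch and job sizes have exponential moments.
\begin{itemize}
\item Theorem~\ref{T1} gives $R_D$ as an explicit integral when $|1/\rho-1|\le D^{-1/2-\varepsilon}$, up to a relative error $O(D^{-c})$ and an additive error $O(e^{-D^c})$. It requires a regularity condition which holds, for instance, for every bounded job size density.
\item Corollary~\ref{Ccrit} evaluates this integral for two standard classes of job sizes, and Theorem~\ref{T2} covers overload for the same classes. At $\rho=1$, $R_D$ has order $(\log D)/D$ for phase-type jobs and $D^{-2/3}$ for uniform jobs. For constant jobs, it has order $D^{-1/2}$ up to logarithms (Proposition~\ref{Patom}). The FIFO value is $\E(B)/D$ to first order in all these cases, $B$ being the batch size. Among these examples, the most regular jobs are thus the worst for PS.
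\item Theorem~\ref{T3} determines when $R_D\sim\P(\Omega>D)$. It requires an exponential or Weibull-like tail, a density comparable to a log-concave one and a Cram\'er condition. In the model of \cite{GQS}, the threshold is $1-\rho\sim\E(B)(\log D)^2/D$.
\end{itemize}

The proofs use the classical time change by attained service (see \cite{Gri}). We establish a stationary and quantitative form, with reneging, of the state space collapse and snapshot principle of \cite{Gromoll,GK}, and insert it into an exact level-crossing identity. The resulting density is a PS counterpart of the FIFO densities in \cite{RW,HG}. Theorem~\ref{T3} also uses exponential changes of measure, in the spirit of \cite{MZ}, and an exchange argument for the order of departures in a busy period.

Section~\ref{Smodel} describes the model and derives the level-crossing identity. Section~\ref{Stag} studies the queue during the sojourn of a tagged batch. The reneging probability is estimated in Section~\ref{Sren} and compared with the tail of $\Omega$ in Section~\ref{Stail}. Section~\ref{Sgeo} returns to geometric batches and Section~\ref{Sconc} concludes.

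\section{Characteristics of the queue with deadlines}
\label{Smodel}

\subsection{Model and notation}

Batches arrive according to a Poisson process with rate $\lambda$. A batch contains $B\ge1$ jobs, and $B^*$ is the generating function of $B$. The job sizes $S_1,S_2,\dots$ are positive, i.i.d.\ with distribution $F$ and mean 1, and independent of $B$. We assume throughout that
\begin{equation}
\E(e^{\theta B})+\E(e^{\theta S})<\infty\quad\text{for some }\theta>0 .
\label{light}
\end{equation}
The work $Y=S_1+\dots+S_B$ then also has an exponential moment. The load is $\rho=\lambda\E(B)$.

Let $N(t)$ be the number of jobs present and $W(t)$ the sum of their residual sizes. The server has $C$ cores of speed $1/C$, and each job is served at rate $1/Z(t)$, where
$$
Z(t)=\max(N(t),C).
$$
The usual PS queue is the case $C=1$. A batch which is not complete $D$ time units after its arrival \emph{reneges}: its remaining jobs leave. Any gap of length $D$ between arrivals empties the queue, so there is a unique stationary regime at every load.

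We write $\P^0$ for the law of the stationary queue with a tagged batch arriving at time 0. By the PASTA property, the past before time 0 is stationary and independent of this batch. For $0<x\le D$, let $R_D(x)$ be the probability that the tagged batch is not complete at time $x$. The reneging probability is $R_D=R_D(D)$.

The laws of $B$ and $S$ are fixed and $D\to\infty$. \emph{The load may depend on $D$, within a fixed compact subset of $(0,\infty)$.} In Sections \ref{Smodel} to \ref{Sren}, $C$ is any integer with $1\le C\le\sqrt D$. All estimates are uniform in such $\rho$ and $C$, and $c$ denotes a positive constant which may change from line to line. We set $\Fb=1-F$ and
$$
G(s)=\E(S-s)^+,\qquad h(s)=\P\Big(\max_{i\le B}S_i>s\Big)=1-B^*(F(s)),\qquad g(z)=G(D/z),
$$
with the convention $g(z)=h(x/z)=0$ for $z\le0$. We also define
\begin{equation}
\delta=\frac1\rho-1,\qquad m=\frac{\E(S^2)}2=\int_0^\infty G(s)\dd s,\qquad \kappa=\frac{\E(B)\E(S^2)}{\E(Y^2)}\le1 .
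\label{param}
\end{equation}

\begin{lemma}\bfseries
Adding batches to the input, or increasing the deadline (possibly to infinity), cannot decrease the residual size of any job at any time.
\label{Lmono}
\end{lemma}

\begin{IEEEproof}
Start both queues empty. As long as the residual sizes are ordered, the second queue contains every job of the first and serves it no faster. The order thus persists between events, and it is preserved by arrivals, completions and reneging. The stationary versions are obtained by letting the starting time tend to $-\infty$.
\end{IEEEproof}

\subsection{Conditions on job sizes}

\begin{condition}\bfseries
For some $a\in(0,1]$, $\Fb(s)=O(G(s)^a)$ uniformly in $s\ge0$.
\label{H1}
\end{condition}

This excludes an atom at a finite right endpoint. It holds whenever $F$ is H\"older continuous, as is seen by taking $y=\sqrt{G(s)}$ in $\Fb(s)\le G(s)/y+F(s+y)-F(s)$. By \eqref{light}, $g(z)\ge1/D$ implies $z\ge cD/\log D$. Since $g'(z)=D\Fb(D/z)/z^2$ a.e., Condition~\ref{H1} gives
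\begin{equation}
z'-z\ge\frac{cD}{\log^2D}\cdot\frac{g(z')-g(z)}{g(z')^a}\qquad\text{if } \frac1D\le g(z)<g(z').
\label{gap}
\end{equation}
In overload we need a stronger condition.

\begin{condition}\bfseries
$F$ is continuous, and $y\mapsto\Fb(G^{-1}(y))$ is regularly varying at $0$ with a positive index.
\label{H2}
\end{condition}

Two classes of distributions satisfy Condition~\ref{H2}, hence Condition~\ref{H1}.
\begin{itemize}
\item \emph{Type I.} $F$ has a density $f$ with $f(s)/\Fb(s)\sim\alpha bs^{\alpha-1}$ as $s\to\infty$, where $\alpha\ge1$ and $b>0$. Then $-\log\Fb(s)\sim bs^\alpha$ and $\Fb(s)/G(s)\sim\alpha bs^{\alpha-1}$. This class contains the phase-type and Gamma laws ($\alpha=1$) and the light-tailed Weibull laws. We set $\ell_D=(b^{-1}\log D)^{1/\alpha}$.
\item \emph{Type II.} $F$ is continuous with a finite right endpoint $s_*$, and $\Fb(s_*-y)\sim by^\alpha$ as $y\downarrow0$, where $\alpha,b>0$. This class contains the uniform and Beta laws. We set $\ell_D=s_*$.
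\end{itemize}

\subsection{A level-crossing identity}

Let $Y_1$ have density $\P(Y>y)/\E(Y)$ and let $Y_2$ have density $\P(Y_1>y)/\E(Y_1)$, both being independent of the queue and of the tagged batch. Set
$$
X=\frac{W(0-)}m,\qquad \Xh=X+\frac{Y_2}m .
$$
Let $V$ be the work which the tagged batch abandons, with $V=0$ if it completes. Define two finite measures on $[0,\infty)$ by
$$
\mu(A)=\frac1{\E(B)}\,\E^0\int_0^V\mathbf 1\Big\{\frac{W(D)+y}m\in A\Big\}\dd y,\qquad
\iota(A)=\frac1\rho\,\E\Big[1-\frac{N(0-)}{Z(0-)};\,X\in A\Big].
$$
They record the workload levels at which work is abandoned and at which capacity is unused.

\begin{lemma}\bfseries
The variable $\Xh$ has the density
\begin{equation}
\varphi(z)=\kappa\,\big[\delta\,\P(X>z)+\mu(z,\infty)-\iota(z,\infty)\big],\qquad z\ge0,
\label{cross}
\end{equation}
and $\varphi\le1$. Moreover, $\E^0(V)\ge-\delta\,\E(B)$.
\label{Lcross}
\end{lemma}

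\begin{IEEEproof}
Let $w=mz$. The stationary process $(W-w)^+$ is integrable, so its mean rates of increase and decrease are equal. Arrivals increase it at rate $\lambda\E\int_0^Y\mathbf 1\{W+y>w\}\dd y=\rho\P(W+Y_1>w)$. Service decreases it at rate $\P(X>z)-\rho\,\iota(z,\infty)$, and reneging at rate $\rho\,\mu(z,\infty)$. The bracket in \eqref{cross} therefore equals $\P(W\le w<W+Y_1)$. This probability is $\E(Y_1)$ times the density of $W+Y_2$ at $w$, and $m/\E(Y_1)=\kappa$. The last claim states that the rate $\rho-\lambda\E^0(V)$ at which work is performed is at most 1.
\end{IEEEproof}

\section{The queue seen by a tagged batch}
\label{Stag}

To use \eqref{cross}, we must express $\mu$ in terms of $\varphi$. We show in this section that $Z$ stays close to $\Xh$ during the whole sojourn of the tagged batch. Only \eqref{light} is needed.

Let $L$ be a parameter with $\log^2D\le L\le D^{1/100}$. A quantity is \emph{negligible}, written $\negl$, if it is $O(e^{-cL})$. It remains so after multiplication by a power of $D$. A batch is \emph{regular} if $B+Y\le L$. Set $H=\lceil D^3\rceil$ and define the \emph{virtual time}
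$$
U(t)=\int_{-H}^t\frac{\mathrm{d}\tau}{Z(\tau)} .
$$
A job present during $[\tau,t]$ receives the service $U(t)-U(\tau)$ in that interval.

\subsection{An integral equation and an upper bound for the queue length}

Let $N(t,r)$ be the number of jobs present at time $t$ with residual size larger than $r$.

\begin{lemma}\bfseries
Outside an event of negligible probability, all batches arriving in $[-2H,2H]$ are regular, $Z=O(D)$ on $[-H,H]$, and
\begin{equation}
N(t,r)=\rho\int_{t-D}^t\Fb\big(r+U(t)-U(\tau)\big)\dd\tau+O(L\sqrt D)
\label{noise}
\end{equation}
for all $|t|\le H-D$ and $0\le r\le L$.
\label{Lnoise}
\end{lemma}

\begin{IEEEproof}
The first claim follows from \eqref{light}. The probability that more than $2\rho D$ jobs arrive in an interval $(kD,(k+1)D]$ is $O(e^{-cD})$, which gives the second.

Let $A(k,l,u)$ count the jobs of regular batches whose arrival time $\tau$ and size $S$ satisfy $k<\tau\le l$ and $U(\tau)+S>u$. Fix $-H\le k<l\le k+D+2$ and $u$. Since $U$ is adapted and continuous, this count has a compensator $\overline A=O(D)$, which differs by a negligible amount from
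$$
\Lambda(k,l,u)=\rho\int_k^l\Fb(u-U(\tau))\dd\tau .
$$
Each batch adds some $J\le L$ to the count, and $e^{\theta J}-1\le\theta J+\theta^2LJ$ for $\theta=\pm D^{-1/2}$. The exponential supermartingale of the Poisson input therefore gives $\E\exp(\theta(A-\overline A)-\theta^2L\overline A)\le1$. Hence $A-\Lambda=O(L\sqrt D)$ with probability at least $1-2e^{-L}$.

We apply this to all such integers $k,l\in[-H,H]$ and all multiples $u$ of $1/D$ in $[0,3H]$. There are polynomially many triples. Both $A$ and $\Lambda$ are monotone in each argument. Moreover, $\Lambda$ changes by $O(1)$ between neighboring grid points; for the argument $u$, this is because $\mathrm{d}\tau=Z\dd U$ and $Z=O(D)$. The estimate thus extends to real arguments. It remains to note that $N(t,r)=A(t-D,t,U(t)+r)$.
\end{IEEEproof}

Define $\zeta$, $\eta_0$ and $\eta$ by
\begin{equation}
g(\zeta)=\max(-\delta,0)+\frac{L^2}{\sqrt D},\qquad \eta_0=|\delta|D+L^2\sqrt D,\qquad \eta=L^2\eta_0 .
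\label{zeta}
\end{equation}
We have $\zeta\ge cD/\log D$. We also have $\zeta=O(D)$, because $g(\zeta)$ is bounded away from 1.

\begin{lemma}\bfseries
On the event of Lemma~\ref{Lnoise}, and for large $D$, $Z(t)\le\zeta$ for all $|t|\le H/2$.
\label{Lceil}
\end{lemma}

\begin{IEEEproof}
Suppose that $Z\le M$ on $[t-D,t]$, where $M\ge\zeta$. Then $U(t)-U(\tau)\ge(t-\tau)/M$ on this interval, and \eqref{noise} yields
$$
Z(t)\le N(t)+C\le\rho M(1-g(M))+O(L\sqrt D)\le M-\frac{\rho ML^2}{\sqrt D}+O(L\sqrt D)\le M-1 .
$$
The last step uses $M\ge cD/\log D$ and $L\ge\log^2D$. Cut $[-H,H-D]$ into consecutive intervals of length $D$. Let $M_k$ be the larger of $\zeta$ and the supremum of $Z$ on the $k$-th interval. Then $M_{k+1}\le\max(\zeta,\max(M_k,M_{k+1})-1)$, which forces $M_{k+1}\le\max(\zeta,M_k-1)$. As $M_1=O(D)$, we have $M_k=\zeta$ after a time $O(D^2)$.
\end{IEEEproof}

\subsection{Snapshot of the queue}

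\begin{proposition}\bfseries
Outside an event of negligible $\P^0$-probability, the tagged batch is regular and
\begin{equation}
Z(t)\le\zeta,\qquad |Z(t)-\Xh|\le\frac\eta4,\qquad \Big|\frac{W(t)}m-\Xh\Big|\le\frac\eta4
\label{snap}
\end{equation}
from its arrival to its departure, both instants and their left limits included.
\label{Psnap}
\end{proposition}

\begin{IEEEproof}
We first work with the stationary queue, on the event of Lemma~\ref{Lnoise}. For $|u|\le5L$, define $t_u$ by $U(t_u)=U(0)+u$, so that $|t_u|\le H/2$. Set $z(u)=Z(t_u)\le\zeta$, and $z(u)=0$ for $u<-5L$.

For $|u|\le4L$, write the integral in \eqref{noise} at $t=t_u$ in the variable $s=U(t)-U(\tau)$. Values $s>L$ contribute a negligible amount. The upper limit is at least $D/\zeta$, so extending it to infinity costs $O(\zeta g(\zeta))$. Replacing $\rho$ by 1 costs $O(|\delta|D)$. Hence
\begin{equation}
N(t_u,r)=\int_0^\infty\Fb(r+s)\,z(u-s)\dd s+O(\eta_0).
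\label{renew}
\end{equation}
Taking $r=0$ and using $C\le\sqrt D$, we obtain the renewal equation $z(u)=\int_0^\infty\Fb(s)z(u-s)\dd s+O(\eta_0)$.

Now $\Fb$ is a probability density with an exponential moment. For a renewal process with such a step density, the overshoot above level $x$ converges in total variation at a rate $O(e^{-cx})$ \cite[Theorem~VII.2.10]{Asm}. Start from $u\in[-2L,2L]$ and iterate the equation until the argument falls below $-4L$. The mean number of steps is $O(L)$, and the law of the final position is independent of $u$ up to a negligible error. There is therefore a number $\overline z$ such that
$$
z(u)=\overline z+O(L\eta_0),\qquad |u|\le2L .
$$
All jobs have size at most $L$, so $W(t_u)=\int_0^LN(t_u,r)\dd r$. By \eqref{renew} and \eqref{param}, $W(t_u)=m\overline z+O(L\eta_0)$ for $-L\le u\le2L$.

A batch arriving in $[0,1]$ leaves by time $t_{L+1}$. During its sojourn, $Z\le\zeta$, and both $Z$ and $W/m$ stay within $O(L\eta_0)=o(\eta)$ of the value of $W/m$ which it found on arrival. The $\P^0$-probability that this fails is at most $1/\lambda$ times the mean number of arrivals in $[0,1]$ counted on the exceptional event of Lemma~\ref{Lnoise}. It is negligible by the Cauchy--Schwarz inequality. Finally, $\P(Y_2>L)$ is negligible.
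\end{IEEEproof}

For a function $\chi$, let $\chi^+(z)$ and $\chi^-(z)$ be its supremum and infimum over $[z-\eta,z+\eta]$. In particular, $g^\pm(z)=g(z\pm\eta)$.

\begin{corollary}\bfseries
The quantities $\iota(\eta,\infty)$ and $\P(\Xh>\zeta+\eta)$ are negligible. For $0<x\le D$ and piecewise continuous $\chi$ with values in $[0,1]$, the following inequalities hold up to negligible terms, uniformly in $x$ and $\chi$:
\begin{align}
\int\chi^-\varphi\ \le\ &\E\chi(X)\ \le\ \int\chi^+\varphi,\label{sandX}\\
\int\chi^-g^-\varphi\ \le\ &\int\chi\dd\mu\ \le\ \int\chi^+g^+\varphi,\label{sandmu}\\
\int h\Big(\frac x{z-\eta}\Big)\varphi(z)\dd z\ \le\ &R_D(x)\ \le\ \int h\Big(\frac x{z+\eta}\Big)\varphi(z)\dd z .\label{sandR}
\end{align}
\label{Csand}
\end{corollary}

\begin{IEEEproof}
Assume \eqref{snap}. Then $\Xh\le\zeta+\eta$ and $|X-\Xh|\le\eta$. If $N(0-)<C$, then $X\le C+\eta/2\le\eta$. Each tagged job is served at a rate between $1/(\Xh+\eta)$ and $1/(\Xh-\eta)^+$. This gives \eqref{sandR}, because $\Xh$ is independent of the tagged batch. It also gives
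$$
\sum_{i\le B}\Big(S_i-\frac D{(\Xh-\eta)^+}\Big)^+\le V\le\sum_{i\le B}\Big(S_i-\frac D{\Xh+\eta}\Big)^+ .
$$
Given $\Xh$, these two bounds have means $\E(B)g^\mp(\Xh)$. The levels in the definition of $\mu$ lie between $W(D)/m$ and $W(D-)/m$, hence within $\eta$ of $\Xh$. This proves \eqref{sandmu}, the exceptional event contributing a negligible amount since $V\le Y$.
\end{IEEEproof}

\section{Estimating the reneging probability}
\label{Sren}

\subsection{Loads close to 1}

Ignoring $\eta$ and $\iota$, relations \eqref{cross}, \eqref{sandX} and \eqref{sandmu} would read $\varphi'=-\kappa(\delta+g)\varphi$. We therefore define
\begin{equation}
\omega(z)=\kappa\int_0^zG\Big(\frac Dy\Big)\dd y,\qquad
p(z)=\frac{e^{-\kappa\delta z-\omega(z)}}{\int_0^\infty e^{-\kappa\delta y-\omega(y)}\dd y},\qquad z\ge0 .
\label{defp}
\end{equation}

\begin{theorem}\bfseries
Assume \eqref{light} and Condition~\ref{H1}, and fix $0<\varepsilon\le a/10$. There is $c>0$ such that, uniformly for $|\delta|\le D^{-1/2-\varepsilon}$ and $0<x\le D$,
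\begin{equation}
R_D(x)=\big(1+O(D^{-c})\big)\int_0^\infty h\Big(\frac xz\Big)\,p(z)\dd z+O(e^{-D^c}).
\label{main}
\end{equation}
Moreover, the stationary number of jobs satisfies $\sup_z|\P(N\le z)-\int_0^zp|=O(D^{-c})$.
\label{T1}
\end{theorem}

The proof is given in the Appendix. Reneging occurs where $p$ has very little mass, so convergence in distribution would not suffice. The proof compares $\varphi$ with $p$ pointwise and in ratio.

\subsection{The critical window}

\begin{corollary}\bfseries
Assume \eqref{light}, let $F$ be of Type I or II, and suppose that $\kappa\delta D/\ell_D\to\beta\in\mathbb R$. With $\beta/(e^\beta-1)=1$ at $\beta=0$, we have for Type I
\begin{equation}
R_D\sim\frac{\E(B)}\kappa\cdot\frac\beta{e^\beta-1}\cdot\frac{\alpha\log D}D,
\label{typeI}
\end{equation}
and for Type II
\begin{equation}
R_D\sim\frac{\E(B)}\kappa\cdot\frac\beta{e^\beta-1}\cdot(\alpha+1)\,\Gamma\Big(\frac{\alpha+1}{\alpha+2}\Big)\Big(\frac{\kappa\,b\,s_*^\alpha}{(\alpha+1)(\alpha+2)}\Big)^{\frac1{\alpha+2}}D^{-\frac{\alpha+1}{\alpha+2}} .
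\label{typeII}
\end{equation}
\label{Ccrit}
\end{corollary}

\begin{IEEEproof}
Let $z_D=D/\ell_D$ and $s=D/z$, so that $\omega(z)=\kappa D\int_s^\infty G(y)y^{-2}\dd y$. For Type I, this is $D\exp(-(1+o(1))bs^\alpha)$ as $s\to\infty$. For both types and any fixed $\vartheta\in(0,1)$, we thus have
\begin{equation}
\omega(z)\le D^{-c}\ \text{ for } z\le(1-\vartheta)z_D,\qquad \omega(z)\ge D^c\,\frac z{z_D}\ \text{ for } z\ge(1+\vartheta)z_D,
\label{wall}
\end{equation}
where the second bound uses the convexity of $\omega$. The denominator in \eqref{defp} is therefore asymptotic to $z_D(1-e^{-\beta})/\beta$.

Consider now $\int h(D/z)e^{-\kappa\delta z-\omega(z)}\dd z$. For $z\le(1-\vartheta)z_D$ we have $h(D/z)\le D^{-1-c}$. Together with \eqref{wall}, this shows that the range $|z/z_D-1|>\vartheta$ contributes $O(D^{-c})$. On the remaining range, $e^{-\kappa\delta z}=e^{-\beta}(1+O(\vartheta))$ and
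$$
h(s)\,e^{-\omega}\dd z=\frac{h(s)}{\kappa G(s)}\,e^{-\omega}\dd\omega,\qquad h(s)\sim\E(B)\Fb(s)\ \text{ as }\Fb(s)\to0 .
$$
For Type I, $\Fb(s)/G(s)=\alpha b\,\ell_D^{\alpha-1}(1+O(\vartheta))$ there, and $\int e^{-\omega}\dd\omega\to1$. For Type II, with $y=s_*-s\downarrow0$,
$$
\frac{\Fb(s)}{G(s)}\sim\frac{\alpha+1}y,\qquad \frac\omega D\sim\frac{\kappa\,b\,y^{\alpha+2}}{(\alpha+1)(\alpha+2)s_*^2},
$$
which leads to the integral $\int_0^\infty\omega^{-1/(\alpha+2)}e^{-\omega}\dd\omega$. Letting $D\to\infty$ and then $\vartheta\to0$ in \eqref{main} gives both formulas.
\end{IEEEproof}

For comparison, FIFO service on a single core, with the same deadline, gives the classical finite dam \cite{Daley}. Its content jumps from $y$ to $\min(y+Y,D)$ at an arrival. When $\rho=1$, its stationary law is proportional on $[0,D]$ to the renewal measure of $Y_1$, and the reneging probability is $1/\lambda$ times its density at $D$. By the renewal density theorem,
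\begin{equation}
R_D^{\mathrm{FIFO}}\sim\frac{\E(B)}D .
\label{fifo}
\end{equation}

Constant job sizes violate Condition~\ref{H1}. For them we obtain the order of $R_D$ only up to logarithms.

\begin{proposition}\bfseries
Assume \eqref{light} and $\rho=1$. If $S\le s_*$ a.s.\ and $\P(S=s_*)>0$, then for large $D$
$$
\frac{c}{\sqrt D\,\log^6D}\le R_D\le\frac{\log^8D}{c\,\sqrt D}.
$$
\label{Patom}
\end{proposition}

\begin{IEEEproof}
Take $L=\log^2D$, so that $\eta=L^4\sqrt D$, and set $z_D=D/s_*$. Since $G(s)\ge\P(S=s_*)(s_*-s)$, definition \eqref{zeta} gives $s_*-D/\zeta=O(L^2/\sqrt D)$ and $\zeta-z_D=O(\eta)$.

Let $|\mu|=\E^0(V)/\E(B)$ be the mass of $\mu$. By \eqref{cross}, $\varphi\le\kappa|\mu|$ everywhere. Since $g$ vanishes on $[0,z_D]$, Corollary~\ref{Csand} gives $\varphi=\kappa|\mu|+\negl$ on $[\eta,z_D-2\eta]$. As $\P(\Xh>\zeta+\eta)$ is negligible, we get $\kappa|\mu|\sim1/z_D$. Then \eqref{sandR} gives $R_D\le\P(\Xh>z_D-\eta)+\negl=O(\eta/D)$. On the other hand, Proposition~\ref{Psnap} gives $V\le L(s_*-D/\zeta)$ outside a negligible event. Hence $c/D\le\E^0(V)\le O(L^3/\sqrt D)R_D+\negl$.
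\end{IEEEproof}

\subsection{Overload}

The next result starts where Theorem~\ref{T1} stops. For single jobs and a fixed $\rho>1$, its formula is the one given by the fixed point of the fluid model in \cite{GRZ}. Here it holds for the stationary queue, in ratio, and uniformly as the load decreases to the range of Theorem~\ref{T1}.

\begin{theorem}\bfseries
Assume \eqref{light} and Condition~\ref{H2}, and let $\varepsilon$ be as in Theorem~\ref{T1}. Uniformly for $\delta\le-D^{-1/2-\varepsilon}$,
$$
R_D\sim1-B^*(F(s_\rho)),\qquad\text{where}\quad \rho\,\E\min(S,s_\rho)=1 .
$$
\label{T2}
\end{theorem}

\begin{IEEEproof}
Note that $G(s_\rho)=|\delta|$. Take $L=D^{\varepsilon/10}$, fix a small $\vartheta>0$ and define $z_j$ by $g(z_j)=(1+j\vartheta)|\delta|$ for $j=1,2,3$.

$\bullet$ We first show that $Z\le z_3$ during the tagged sojourn, with probability $1-O(e^{-D^c})$. If $|\delta|\ge D^{-1/2+\varepsilon}$, then $\zeta\le z_3$ and Proposition~\ref{Psnap} applies. Otherwise,
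$$
\eta\le2D^{1/2+6\varepsilon/5},\qquad k:=\kappa\eta|\delta|\ge\kappa D^{-\varepsilon},\qquad z_{j+1}-z_j\ge D^{1/2+a/3},
$$
the last bound coming from \eqref{gap}. Let $T(z)=\P(\Xh>z)$. For $z\ge z_1$, identity \eqref{cross} and Corollary~\ref{Csand} give
$$
\varphi(z)\ge\kappa|\delta|\,\big[(1+\vartheta)T(z+\eta)-T(z-\eta)\big]-\negl .
$$
Integrating over $[y+\eta,y+2\eta]$, where $y\ge z_1$, we obtain
$$
T(y+3\eta)\le\frac{1+k}{1+k+\vartheta k}\,T(y)+\negl\le(1-cD^{-\varepsilon})\,T(y)+\negl .
$$
This can be iterated at least $cD^{a/3-6\varepsilon/5}$ times between $z_1$ and $z_2$. Since $a/3>11\varepsilon/5$, it follows that $T(z_2)=O(e^{-D^c})$. The claim now follows from \eqref{snap}, because $z_2+\eta\le z_3$.

$\bullet$ Let $s_1=D/z_3$ and $s_2=G^{-1}((1-\sqrt\vartheta)|\delta|)$. By the first step, $R_D\le h(s_1)+O(e^{-D^c})$, and $V\le V_1:=\sum_{i\le B}(S_i-s_1)^+$ outside an event of probability $O(e^{-D^c})$. Lemma~\ref{Lcross} gives $\E^0(V_1-V)\le3\vartheta|\delta|\E(B)$. If the batch completes although it has a job larger than $s_2$, then $V_1-V\ge s_2-s_1$. Since
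$$
\sqrt\vartheta\,|\delta|\le G(s_1)-G(s_2)\le(s_2-s_1)\,h(s_1),
$$
Markov's inequality yields $R_D\ge h(s_2)-4\sqrt\vartheta\,\E(B)\,h(s_1)$ for large $D$.

By Condition~\ref{H2}, the ratios $\Fb(s_j)/\Fb(s_\rho)$ tend to 1 as $\vartheta\to0$, uniformly in $\rho$. The same holds for $h$, which is an increasing concave function of $\Fb$ vanishing at 0. Finally, $h(s_\rho)\ge\Fb(s_\rho)\ge D^{-O(1)}$, so the additive errors can be discarded.
\end{IEEEproof}

\section{Reneging and the distribution tail of $\Omega$}
\label{Stail}

In this section, $C=1$, $\rho<1$, and $\Omega$ is the stationary batch sojourn time in the queue \emph{without} deadlines. By Lemma~\ref{Lmono}, $R_D\le\P(\Omega>D)$. Besides \eqref{light}, we assume the following.

\begin{condition}\bfseries
$F$ is of Type I, and $c_0f_0\le f\le f_0$ for a log-concave function $f_0$ and a constant $c_0>0$. Moreover, $\E(e^{\theta Y})\to\infty$ as $\theta$ increases to the abscissa of convergence.
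\label{H3}
\end{condition}

A phase-type density is positive on $(0,\infty)$ and its transform has a unique dominant pole \cite{OC}. It is therefore within constant factors of $s^j(1+s)^{k-j}e^{-bs}$ for some integers $j,k\ge0$, and this function is log-concave. Condition~\ref{H3} thus holds for all phase-type jobs in geometric or bounded batches. With the same batches, it holds for Gamma and Weibull jobs with shape parameter at least 1.

\subsection{Long residual busy periods}

This subsection and the next concern the queue without deadlines. Let $\psi(\theta)=\lambda(\E e^{\theta Y}-1)-\theta$. Denote by $\theta_0$ its minimizer, by $-\gamma$ its minimum and by $\theta_1$ its positive root. A Taylor expansion near $\rho=1$, and compactness elsewhere, show that $\theta_0$, $\theta_1$ and $\psi'(\theta_1)$ have order $\delta$, that $\gamma$ has order $\delta^2$, and that $\theta_1\ge(1+c)\theta_0$.

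\emph{Tilting} the input by $\theta$ means multiplying the arrival intensity of a batch by $e^{\theta Y}$. Let $\xi(t)$ be the cumulative work arrived minus the elapsed time. Under the tilt, $\xi$ has drift $\psi'(\theta)$. On an interval $(t,t']$, the density of the original law with respect to the tilted law is
$$
\exp\big(-\theta(\xi(t')-\xi(t))+\psi(\theta)(t'-t)\big).
$$
For $0\le\theta\le\theta_1$, the tilted variables $B$ and $Y$ have uniformly bounded exponential moments of some positive order.

Let $\widetilde T$ be the residual busy period after the tagged arrival, and let $\widetilde\P$ be $\P^0$ with the input tilted by $\theta_0$ after time 0. On $\{\widetilde T>t\}$, the above density on $(0,t]$ is at most $e^{\theta_0W(0)-\gamma t}$. Lundberg's inequality $\P(W(0-)>w)\le e^{-\theta_1w}$ shows that $e^{\theta_0W(0)}$ has a bounded moment of order $1+c$. By H\"older's inequality,
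\begin{equation}
\P^0(\widetilde T>t,\ \mathcal E)=O\big(e^{-\gamma t}\,\widetilde\P(\mathcal E)^c\big)
\label{holder}
\end{equation}
for every event $\mathcal E$ determined by time $t$. In the same way, the probability that a busy period is longer than $t$, or that the stationary queue is busy throughout a given interval of length $t$, is $O(e^{-\gamma t})$. Combining this for $t=ck$ with a Chernoff bound on the arrivals, the number $n$ of jobs in a busy period satisfies
\begin{equation}
\P(n>k)=O(e^{-c\delta^2k}).
\label{busy}
\end{equation}

Set $M=D/\log^2D$. Call a batch \emph{atypical} if the busy period lasts more than $D$ after its arrival and, during these $D$ time units, either $N\ge M$ at some instant or fewer than $\lambda D/2$ batches arrive.

\begin{lemma}\bfseries
Fix $\varepsilon_0\in(0,1)$. Uniformly for $\delta\ge D^{-1+\varepsilon_0}$, and for large $D$,
$$
\P(\Omega>D)\ge\exp\big(-\gamma D-O(\delta D^{1-c})\big),\qquad
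\P^0(\text{the tagged batch is atypical})\le\exp\Big(-\gamma D-\frac{c\,\delta D}{\log^4D}\Big).
$$
\label{Latyp}
\end{lemma}

\begin{IEEEproof}
$\bullet$ For the first bound, let $\varepsilon_1=\varepsilon_0/(2\alpha+2)$, $M_1=D^{1-\varepsilon_1}$ and $t_*=2M_1/\psi'(\theta_1)$. Then $t_*+D=o(M_1^2)$. Tilt the input, tagged batch excluded, by $\theta_1$ on $(-t_*,0]$ and by $\theta_0$ on $(0,D]$. Consider the event that
$$
M_1\le\xi(t)-\xi(-t_*)\le3M_1\quad\text{for all }t\in[0,D],
$$
and that no batch arriving in $(-t_*,D]$ has $Y>\log^2D$. By Kolmogorov's inequality, its tilted probability tends to 1. Its original probability is therefore at least $\exp(-\gamma D-O(\delta M_1))$.

On this event, the queue fed by these batches alone contains at least $M_1/\log^2D$ jobs throughout $[0,D]$. By Lemma~\ref{Lmono}, so does the actual queue. Hence $\Omega>D$ as soon as the first tagged job is larger than $D^{\varepsilon_1}\log^2D$. This independent event has probability at least $\exp(-D^{\varepsilon_0/2})\ge e^{-\delta M_1}$.

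$\bullet$ For the second bound, we use \eqref{holder} and work under $\widetilde\P$. Fewer than $\lambda D/2$ batches arrive in $(0,D]$ with probability $O(e^{-cD})$. Let $t_0$ be the first time after $-H$ at which the queue is empty, and $t_1$ the first later time at which $N\ge M$. We have $t_0<0$ except with probability $O(e^{-\gamma H})=O(e^{-cD})$. It thus remains to bound $\widetilde\P(t_1\le D)$.

Let $r>0$ be a small constant. At time $t_1$, either $W\ge rM/2$, or at least $M/2$ jobs have residual size at most $r$. The first case has probability at most $D^{O(1)}(e^{-c\delta M}+e^{-cM^2/D})$. This follows from Lundberg's inequality up to time 0, and from the exponential maximal inequality for the centered process $\xi$ afterwards.

In the second case, one of the $O(H)$ intervals $(jr,(j+2)r]$ contains $U(\tau)+S$ for at least $M/2$ jobs with arrival time $\tau\in(t_0,\min(t_1,D)]$. The tagged batch supplies more than $M/4$ of them with probability $O(e^{-cM})$. Fix $j$, and let $J_\tau\le B$ be the number supplied by another batch if it arrives at time $\tau$. Since $\mathrm{d}\tau\le M\dd U$ on $(t_0,t_1)$, we have $\int J_\tau\dd\tau\le2rMB$ for every fixed batch. For a small fixed $\vartheta>0$, the exponential compensator of the count is therefore at most
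$$
\lambda\int\E\big[e^{\theta_0Y}(e^{\vartheta J_\tau}-1)\big]\dd\tau\le2rM\lambda\vartheta\,\E\big[Be^{\theta_0Y+\vartheta B}\big]\le\frac{\vartheta M}8
$$
if $r$ is small enough, the expectations being taken over the batch. The count thus reaches $M/4$ with probability at most $e^{-\vartheta M/8}$. As $D^{\varepsilon_0}\le\delta D=O(D)$, the sum of all these bounds is at most $\exp(-c\delta D/\log^4D)$.
\end{IEEEproof}

\subsection{The order of departures}

The approximation in \cite{GQS} assumes that all sets of departure ranks of a tagged batch are equally likely. We use instead the exact law of the departure order given the queue length path. Consider a busy period with $n$ jobs, labeled in order of arrival. Let $\mathcal F$ be generated by the arrival times, the batch sizes and the path of $N$. A job or a batch is \emph{late} if its sojourn time exceeds $D$.

\begin{lemma}\bfseries
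If the busy period contains no atypical batch, then for large $D$ and any two distinct jobs $i$ and $j$,
$$
\P(j\text{ is late}\mid\mathcal F,\ \text{departure time of }i)\le n\,e^{-c\log^2D}.
$$
\label{Lorder}
\end{lemma}

\begin{IEEEproof}
Let $\tau_k$ be the arrival time of job $k$. Let $v_k$ and $u_k=v_k+S_k$ be its virtual arrival and departure times, with $U$ now measured from the start of the busy period. Given the arrival times, $v_k$ depends only on the sizes of earlier jobs. The map $(S_k)\mapsto(u_k)$ is thus triangular and preserves Lebesgue measure. The relations
$$
N(t)=\#\{k:\tau_k\le t\}-\#\{k:u_k\le U(t)\},\qquad U'=1/N,
$$
show that the path of $N$ and the \emph{unordered} set $\{u_k\}$ determine each other. Any reassignment of the $u_k$ which leaves all sizes positive produces the same path. Given $\mathcal F$, an assignment $\sigma$ of departures to jobs therefore has probability proportional to $\prod_kf(u_{\sigma(k)}-v_k)$.

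Fix the departure of $i$ and reveal the owners of the other departures chronologically. Consider a departure at virtual time $u$, and two jobs $k,l\ne i$ then present, with $v_k\le v_l$. Take an assignment in which $l$ leaves at $u$ and $k$ at some $u'>u$, and exchange these two departures. This map is injective and multiplies the weight by
$$
\frac{f(u-v_k)\,f(u'-v_l)}{f(u-v_l)\,f(u'-v_k)}\ge c_0^2 .
$$
Indeed, the two arguments of the numerator lie between those of the denominator and have the same sum, and $f_0$ is log-concave. So $k$ is at least $c_0^2$ times as likely as $l$ to be the departing job.

Call a job other than $i$ \emph{old} if it arrived no later than $j$. If $r$ old jobs are present just before such a departure after $\tau_j$, one of them leaves with conditional probability at least $c_0^2r/N$. The conditional mean number of old jobs at time $\tau_j+D$ is hence at most $n\exp(-c_0^2\sum1/N)$, where the sum is over the departures in $(\tau_j,\tau_j+D]$ other than that of $i$. If the busy period ends by $\tau_j+D$, then $j$ is not late. Otherwise, since its batch is not atypical, the sum has at least $\lambda D/2-M-1$ terms, each at least $1/M$.
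\end{IEEEproof}

\subsection{A sharp threshold on the load}

\begin{theorem}\bfseries
Let $C=1$, assume \eqref{light} and Condition~\ref{H3}, and set
$$
\delta_D=\frac{\alpha\,\ell_D\log D}{\kappa D}.
$$
For every fixed $\vartheta\in(0,1)$, as $D\to\infty$ with the load bounded away from $0$,
$$
\frac{R_D}{\P(\Omega>D)}\longrightarrow
\begin{cases}
1&\text{uniformly for }\delta\ge(1+\vartheta)\delta_D,\\
0&\text{uniformly for }0<\delta\le(1-\vartheta)\delta_D .
\end{cases}
$$
In particular, $R_D\sim\P(\Omega>D)$ at every fixed load $\rho<1$.
\label{T3}
\end{theorem}

\begin{IEEEproof}
Let $\varepsilon_0\le1/10$ be a small positive constant, chosen in the second step.

$\bullet$ \emph{The range $\delta\ge D^{-1+\varepsilon_0}$.} Consider a busy period of the queue without deadlines. Let it contain $\nu$ batches, of which $\nu_D$ are late, so that $\E(\nu_D)=\E(\nu)\P(\Omega>D)$. Feed the queue with deadlines by the same input. By Lemma~\ref{Lmono}, it is empty at both ends of the busy period. The two queues coincide until the first late batch reaches its deadline, and this batch reneges. Hence
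\begin{equation}
\P(\nu_D\ge1)\le\E(\nu)R_D\le\E(\nu_D).
\label{first}
\end{equation}
It is therefore enough to prove that $\E(\nu_D;\nu_D\ge2)=o(\E(\nu_D))$.

Let $\mathcal G\in\mathcal F$ be the event that $n\le D^4$ and no batch is atypical. By \eqref{busy} and Lemma~\ref{Latyp},
$$
\E(\nu_D;\mathcal G^c)\le O(e^{-cD^2})+D^4\,\E(\nu)\,\P^0(\text{the tagged batch is atypical})=o(\E(\nu_D)).
$$
When $\nu_D\ge2$, there are at least $\nu_D$ ordered pairs of distinct late jobs. The number of late jobs is at most $n\nu_D$. Lemma~\ref{Lorder} then gives $\E(\nu_D;\nu_D\ge2,\mathcal G)\le D^{12}e^{-c\log^2D}\,\E(\nu_D)$, as required.

$\bullet$ \emph{The tail of $\Omega$ for $1/D\le\delta\le D^{-1+\varepsilon_0}$.} Apply Theorem~\ref{T1} with $\varepsilon=a/10$ and the larger deadline $D'=D^{3/2}$. The corresponding function $\omega$ is $O(e^{-D^c})$ on $[0,D^{5/4}]$, and the exponential law with rate $\kappa\delta$ has mass $O(e^{-D^c})$ beyond that interval. The corresponding density $p$ is thus within $O(e^{-D^c})$ of this law in total variation. In particular, $R_{D'}=O(e^{-D^c})$.

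The queue with deadline $D'$ and the queue without deadlines agree on every busy period with $\nu_{D'}=0$. By \eqref{first} and \eqref{busy}, the fraction of batches in the other busy periods is at most $(\E(\nu^2)\E(\nu)R_{D'})^{1/2}=O(e^{-D^c})$. Taking $x=D$ in \eqref{main}, we get
\begin{equation}
\P(\Omega>D)=(1+o(1))\int_0^\infty h\Big(\frac Dz\Big)\kappa\delta\,e^{-\kappa\delta z}\dd z+O(e^{-D^c}).
\label{patient}
\end{equation}
The integral is at least $h(1)\exp(-D^{\varepsilon_0})$. The exponents $c$ in \eqref{main} and \eqref{patient} do not depend on $\varepsilon_0$, and we choose $\varepsilon_0$ smaller than both.

$\bullet$ \emph{The threshold.} Write $\delta=t\delta_D$, and suppose first that $t\ge t_{\min}$, a small positive constant, and $\delta\le D^{-1+\varepsilon_0}$. By \eqref{wall}, $\int\kappa\delta e^{-\kappa\delta z-\omega(z)}\dd z\to1$. Comparing \eqref{main} with \eqref{patient}, we obtain
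\begin{equation}
\frac{R_D}{\P(\Omega>D)}=\int e^{-\omega}\dd\Pi_t+o(1),
\label{ratio}
\end{equation}
where $\Pi_t$ is the probability measure proportional to $h(D/z)e^{-\kappa\delta z}\dd z$.

Use the variable $y=D/(z\ell_D)$. Then $h(D/z)=D^{-y^\alpha+o(1)}$ is decreasing in $y$, and the exponential law gives the mass $D^{-t\alpha/y}$ to the values not exceeding $y$. For fixed $t$, a partition of the $y$-axis into finitely many intervals shows that $\Pi_t$ concentrates at the minimizer $y=t^{1/(\alpha+1)}$ of $y^\alpha+t\alpha/y$. It also shows that $\P(\Omega>D)=D^{-(\alpha+1)t^{\alpha/(\alpha+1)}+o(1)}$. The law of $y$ under $\Pi_t$ increases stochastically with $t$, since the likelihood ratio is monotone. By \eqref{wall}, $e^{-\omega}$ tends to 1 for $y>1$ and to 0 for $y<1$, uniformly away from $y=1$. Thus \eqref{ratio} proves both limits when $t\ge t_{\min}$.

If $t<t_{\min}$, we use monotonicity in the load (Lemma~\ref{Lmono}). Comparison with $\rho=1$ and \eqref{typeI} give $R_D=O((\log D)/D)$. Comparison with $t=t_{\min}$ gives $\P(\Omega>D)\ge D^{-1/2}$, provided that $t_{\min}$ is small enough.
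\end{IEEEproof}

\section{Application to geometric batches}
\label{Sgeo}

In the model of \cite{GQS}, $C=1$, jobs are exponential and $B^*(z)=(1-q)z/(1-qz)$. All our conditions hold, with $\alpha=b=1$, $\kappa=1-q$ and $\ell_D=\log D$. Theorems~\ref{T1}, \ref{T2} and \ref{T3} together cover every load, and give in particular the following.
\begin{itemize}
\item For fixed $\rho<1$, Theorem~\ref{T3} transfers the tail of $\Omega$ found in \cite[Theorem~2]{GSNQ} to the reneging probability. With the prefactor $A(\lambda,q)$ of that tail,
$$
R_D\sim A(\lambda,q)\,D^{-5/6}\exp\Big(-\big(\sqrt{1-q}-\sqrt\lambda\big)^2D-3\Big(\frac\pi2\Big)^{2/3}\big(\lambda(1-q)\big)^{1/6}D^{1/3}\Big).
$$
\item The equivalence $R_D\sim\P(\Omega>D)$ breaks down at $1-\rho\sim(\log D)^2/((1-q)D)$.
\item If $(1-q)(1-\rho)D/\log D\to\beta\in\mathbb R$, then
$$
R_D\sim\frac\beta{e^\beta-1}\cdot\frac{\log D}{(1-q)^2D}.
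$$
For $\beta>0$, \eqref{patient} gives $\P(\Omega>D)=D^{-o(1)}$, which exceeds $R_D$ by a factor $D^{1-o(1)}$. At $\rho=1$, comparison with \eqref{fifo} shows that PS drops asymptotically $\E(B)\log D$ times as many batches as FIFO.
\item For fixed $\rho>1$, $R_D\to(\rho-1)/(\rho-q)$.
\end{itemize}

\section{Conclusion}
\label{Sconc}

We have evaluated the fraction of batches which a light-tailed PS queue drops under a large firm deadline. For the models of Section~\ref{Stail}, the use of the sojourn time tail proposed in \cite{GQS} is justified at every fixed load below 1, including the prefactor. It fails when the spare capacity is smaller than $\delta_D$, and formula \eqref{main} must then be used. At full load, the ratio of PS losses to FIFO losses is logarithmic in $D$ for jobs of Type I and a power of $D$ for jobs of Type II.

Three cases remain open: the exact asymptotics when the largest job size is an atom, the ratio $R_D/\P(\Omega>D)$ for bounded jobs at a fixed load below 1, and heavy-tailed job or batch sizes.

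\appendix[Proof of Theorem \ref{T1}]

Set $d=D^{-1/2-\varepsilon}$, $L=D^{\varepsilon/10}$ and $K=\sqrt L$. Then $\eta\le2L^4\sqrt D$ and
$$
\Delta:=K\eta d=O(D^{-\varepsilon/2}).
$$
A negligible quantity remains negligible after multiplication by $e^K$.

Let $z_0$ be the smallest minimizer on $[\eta,\infty)$ of the convex function $\kappa\delta z+\omega(z)$. Let $\Psi$ be this function minus its value at $z_0$, so that $\Psi'=\kappa(\delta+g)$. Define
$$
[z_-,z_+]=\{z\ge\eta:\Psi(z)\le K\},\qquad Q=\sup_{z\ge0}\varphi(z)\,e^{\min(\Psi(z),K)}<\infty .
$$

\subsection{Slow variation of $\Psi$}

Define $y_j$ by $g(y_j)=jd$ for $1\le j\le4$. Then $\eta\le z_0\le y_1$, and \eqref{gap} gives $y_{j+1}-y_j\ge D^{1/2+a/3}$. It follows that $\Psi(y_3)\ge\kappa d(y_3-y_2)>K$. Hence $z_+\le y_3$ and $z_++3\eta\le y_4=O(D)$, so that
\begin{equation}
g=O(d)\quad\text{and}\quad\Psi'=O(d)\qquad\text{on }[0,z_++3\eta].
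\label{slow}
\end{equation}
Over a distance $O(\eta)$, $\Psi$ thus changes by $O(\Delta)$ on this interval, and $\min(\Psi,K)$ does so everywhere. In particular, $\Psi\ge-O(\Delta)$ on $[0,\infty)$. Since $\Xh=O(D)$ outside a negligible event, we have $Q\ge c/D$. Negligible terms can therefore be absorbed into $O(\Delta Qe^{-K})$, and we omit them in the next two steps.

\subsection{The interval $[z_-,z_+]$}

Let $z_-\le z<z'\le z_+$ and $\chi=e^\Psi\mathbf 1_{(z,z']}$. Integration by parts in \eqref{cross} gives
\begin{equation}
\varphi(z')e^{\Psi(z')}-\varphi(z)e^{\Psi(z)}=\kappa\delta\Big(\int\chi\varphi-\E\chi(X)\Big)+\kappa\Big(\int\chi g\varphi-\int\chi\dd\mu\Big)+\kappa\int\chi\dd\iota .
\label{parts}
\end{equation}
The last term is negligible because $z\ge\eta$. By \eqref{slow} and Corollary~\ref{Csand} applied to $e^{-K}\chi$, the sum of the other two is at most, in absolute value,
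$$
O(d)\int(\chi^+-\chi^-)\varphi+\int\chi^-(g^+-g^-)\varphi .
$$
The second integral is at most $Q\int_0^{z_+}(g^+-g^-)\le2\eta Q\,g(z_++\eta)=O(\eta dQ)$.

In the first integral, the points within $\eta$ of $z$ or $z'$ contribute $O(\eta Q)$. At any other point $y\in(z,z')$, the integrand is $O(Q)\int_{y-\eta}^{y+\eta}|\Psi'|$. The total variation of $\Psi$ on $[z_-,z_+]$ is at most $2K$, so these points contribute $O(\eta KQ)$. We conclude from \eqref{parts} that
\begin{equation}
\varphi(z)e^{\Psi(z)}=\varphi(z_0)+O(\Delta Q),\qquad z_-\le z\le z_+ .
\label{inside}
\end{equation}

\subsection{The complement of $[z_-,z_+]$}

Here we need only upper bounds.

Let $z>z_+$ and $\chi=\mathbf 1_{(z_+,z]}$. By \eqref{cross}, $\varphi(z)-\varphi(z_+)=-\kappa(\delta\E\chi(X)+\int\chi\dd\mu)$. This is nonpositive if $\delta\ge0$. If $\delta<0$, then $g\ge|\delta|$ on $[z_+,\infty)$, because $\Psi'(z_+)>0$. Thus $\chi^-g^-\ge|\delta|\chi^-$, and Corollary~\ref{Csand} bounds the difference by $|\delta|\int(\chi^+-\chi^-)\varphi$. The function $\chi^+-\chi^-$ vanishes outside a subset of $[z_+-\eta,\infty)$ of length at most $4\eta$, on which $\varphi=O(Qe^{-K})$. In both cases,
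\begin{equation}
\varphi(z)\le\varphi(z_+)+O(\Delta Qe^{-K}),\qquad z>z_+ .
\label{right}
\end{equation}

Let now $0\le z<z_-$ and $\chi=\mathbf 1_{(z,z_-]}$. Since $\iota$ is a positive measure, $\varphi(z)-\varphi(z_-)\le\kappa(\delta\E\chi(X)+\int\chi\dd\mu)$. If $z_-=\eta$, this is $O(d)\int_0^{2\eta}\varphi$. If $z_->\eta$, then $\Psi(z_-)=K$, $\delta<0$ and $g\le|\delta|$ on $[0,z_-]$. The difference is then at most $\kappa\int(\chi^+g^+-|\delta|\chi^-)\varphi$. This integrand is nonpositive where $\chi^-=1$. The rest of its support is a subset of $[0,z_-+\eta]$ of length at most $4\eta$, on which it is $O(dQe^{-K})$. In both cases,
\begin{equation}
\varphi(z)\le\varphi(z_-)+O(\Delta Qe^{-\Psi(z_-)}),\qquad\min(\Psi(z),K)=\Psi(z_-)+O(\Delta),\qquad 0\le z<z_- .
\label{left}
\end{equation}

\subsection{Normalization}

Relations \eqref{inside}, \eqref{right} and \eqref{left} give $Q\le\varphi(z_0)+O(\Delta Q)$. Hence $Q=(1+O(\Delta))\varphi(z_0)\le2$. By the definition of $Q$ and by \eqref{inside},
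\begin{equation}
\varphi\le Q(e^{-\Psi}+e^{-K})\ \text{ on }[0,\infty),\qquad \varphi\ge(1-O(\Delta))\,Q(e^{-\Psi}-e^{-K})\ \text{ on }[\eta,\infty).
\label{twosided}
\end{equation}
Let $I=\int_0^\infty e^{-\Psi}$, so that $p=e^{-\Psi}/I$. By \eqref{slow}, $I\ge c/d$. Hence $\sup p=O(d)$ and $\int_0^\eta p=O(\Delta)$. By convexity, $\Psi'\ge K/z_+$ beyond $z_+$, so $\int_{z_+}^\infty e^{-\Psi}=O(De^{-K})$. Recall also that $\varphi$ has negligible mass beyond $\zeta+\eta=O(D)$. Integrating \eqref{twosided} therefore gives $QI=1+O(\Delta)$, and we may replace $Qe^{-\Psi}$ by $(1+O(\Delta))p$ in both bounds.

Insert these bounds into \eqref{sandR}. Up to additive errors $O(De^{-K})$,
$$
(1-O(\Delta))\int_\eta^{z_++\eta}h\Big(\frac x{z-\eta}\Big)p(z)\dd z\le R_D(x)\le(1+O(\Delta))\int_0^{z_+}h\Big(\frac x{z+\eta}\Big)p(z)\dd z .
$$
By \eqref{slow}, $p(z+\eta)=(1+O(\Delta))p(z)$ for $0\le z\le z_+$. Shifting the variable by $\eta$ in each integral proves \eqref{main}.

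Finally, \eqref{twosided} gives $\int|\varphi-p|=O(\Delta)$. By \eqref{snap} and $C\le\sqrt D$, we have $|N(0-)-\Xh|\le\eta$ outside a negligible event. Since $\eta\sup p=O(\Delta)$, the statement on the law of $N$ follows. $\blacksquare$

\end{document}
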